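# The Common Intuition to Transfer Learning Need Not Lose More Than a Factor of 25/16: Sharp Bounds for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning for linear regression in which the target parameters $b$ are regularized by a single penalty $\|\widetilde Hb-\widehat\theta\|^2$, where $\widehat\theta$ is a pretrained source model and $\widetilde H$ is an assumed task relation. This design can generalize much worse than the linear minimum mean square error (LMMSE) solution, even when $\widetilde H$ is the true task relation. We ask how much of this loss remains under the best choice of $\widetilde H$, and prove that the worst-case factor is exactly $25/16$. A closed-form operator, obtained by lifting the singular values of the true task relation, guarantees this factor at finite sample sizes and for every target input matrix. No joint tuning of the operator and the penalty weight guarantees a smaller factor, even for isotropic Gaussian inputs. In contrast, optimally scaled versions of the true relation and of the identity can lose by arbitrarily large factors. We extend the guarantee to arbitrary pretraining algorithms and to any number of pretrained models, with a constant that depends only on the condition number of the transfer noise.

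## 1. Introduction

A standard way to reuse a pretrained model is to penalize the distance of the new model from it [10]. Dar, LeJeune, and Baraniuk [4] analyzed this idea for linear regression tasks whose parameters satisfy $\theta=H\beta+\eta$. Given target data $(X,y)$ and a source solution $\widehat\theta$, their *intuitive* transfer learning estimator is

$$
\widehat\beta_{\rm TL}=\arg\min_{b\in\mathbb R^d}\ \|y-Xb\|^2+n\alpha\|\widetilde Hb-\widehat\theta\|^2. \tag{1.1}
$$

They found that $\widetilde H=I$ can generalize better than $\widetilde H=H$, and that both choices can fall well short of the LMMSE estimator based on $(y,\widehat\theta)$. They read this gap as a sign that the intuition behind (1.1) may waste much of the source model's value.

Subsequent work has optimized several parts of such procedures. Closest to this paper, Boharon and Dar [2] extend (1.1) to multiple sources and rescale $\widetilde H$ by a scalar to correct the bias of overparameterized source models. Hedges [6] and Shabanzadeh et al. [12] keep $\widetilde H=I$ and study the regularization of the source; the latter obtain minimax rate exponents under power-law spectra. Kim et al. [7] analyze the target interpolator closest to the source model. Gu et al. [5] add a second tuning parameter, which separates the length of the transferred vector from the strength of the penalty. Wu and Xu [13] and Li et al. [9] optimize a full penalty matrix for penalties centered at the origin.

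These results do not tell us whether the gap found in [4] comes from the form (1.1) or from the operators inserted into it. The difficulty is that $\widetilde H$ has two roles: it sets the center $\widetilde H^{-1}\widehat\theta$ of the penalty, and it sets the metric $\widetilde H^T\widetilde H$. In general, no operator makes both optimal.

In this paper we determine the exact cost of this conflict. Writing $\mathcal E$ for the expected test error, we prove that in the model of [4]

$$
\sup_{\text{problem instances}}\ \ \inf_{\widetilde H,\ \alpha}\ \frac{\mathcal E_{\rm TL}(\widetilde H,\alpha)}{\mathcal E_{\rm LMMSE}}=\frac{25}{16}. \tag{1.2}
$$

To our knowledge, no finite upper bound on this quantity was known.

### 1.1. Summary of the Main Concepts

1. **Scalar corrections do not suffice.** The best multiples of $H$ and of $I$ can simultaneously lose a factor proportional to the condition number of $H$ (Proposition 4.1).

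2. **Lifting the task relation.** In suitable units, replace each singular value $h$ of the task relation by $(h+\sqrt{h^2+8})/2$. The error matrix of (1.1) is then at most $25/16$ times the LMMSE error matrix, for every $X$ (Theorem 4.2).

3. **An unavoidable loss.** The constant cannot be improved by optimizing over all invertible operators and all weights (Theorem 4.3). Asymptotic formulas such as those in [2, 4] concern a fixed weight and spectrally controlled operators. We instead prove a lower bound that is uniform over all of them.

4. **General pretrained models.** If the transfer noise has condition number $\kappa$, the factor becomes $\frac14(z+z^{-1})^2$ with $z=1+\sqrt\kappa$ (Theorem 5.1). This is optimal among guarantees that hold for every $X$ (Proposition 5.2).

Our constants have the form of the Kantorovich constant, which governs the inefficiency of least squares with a wrong weight matrix [1, 8]. Lemma 3.2 adapts the completion of squares behind such bounds. The lower bound differentiates a rotation invariance, a standard device in random matrix theory (see, e.g., [11]).

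Like the LMMSE estimator, the lifted operator uses the second-order statistics of the problem, including $H$. We do not study how to estimate them.

### 1.2. Paper Organization

Section 2 gives the setting, and Section 3 reduces the comparison of the two estimators to one matrix inequality. Section 4 establishes (1.2). Section 5 treats general pretrained models, and Section 6 concludes. The proofs are in Appendices A–C.

## 2. Problem Settings: Two Tasks and Two Estimators

We use the model of [4], allowing a general prior covariance. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ is the positive semidefinite order.

### 2.1. Source Task: Data Model and Pretrained Solution

The source data are $v=Z\theta+\xi$, where $Z\in\mathbb R^{\widetilde n\times d}$ has i.i.d. standard Gaussian entries and $\xi\sim\mathcal N(0,\sigma_\xi^2I)$ with $\sigma_\xi>0$. The pretrained model is the minimum-norm least squares solution $\widehat\theta=Z^+v$.

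We assume $d\ge2$ and $|d-\widetilde n|\ge2$. The second condition is needed for $\widehat\theta$ to have finite second moments.

### 2.2. Target Task: Data Model and Test Error

The target data are $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,\Sigma_x)$ rows and $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I)$ with $\sigma_\epsilon>0$. The parameters satisfy

$$
\beta\sim\mathcal N(0,B),\qquad \theta=H\beta+\eta,\qquad \eta\sim\mathcal N\big(0,\tfrac{\sigma_\eta^2}{d}I\big),
$$

where $B\succ0$ and $H\in\mathbb R^{d\times d}$ are deterministic. The variables $\beta,\eta,Z,\xi,X,\epsilon$ are independent.

The error matrix and the test error of an estimator $\widehat\beta$ are

$$
M(X)=\mathbb E\big[(\widehat\beta-\beta)(\widehat\beta-\beta)^T\,\big|\,X\big],\qquad
\mathcal E=\sigma_\epsilon^2+\mathbb E\operatorname{Tr}\big(\Sigma_xM(X)\big).
$$

The subscript TL refers to (1.1), with $\alpha>0$ and an invertible $\widetilde H$. Both are deterministic and may depend on all the model parameters. The subscript LMMSE refers to the best estimator that is linear in $(y,\widehat\theta)$, with coefficients that may depend on $X$.

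## 3. A Criterion for Near-Optimality of the Intuitive Design

Both error matrices depend on the source model only through its second moments. Define

$$
\rho=\min\Big\{1,\frac{\widetilde n}{d}\Big\},\qquad \nu=\frac{\rho(1-\rho)}{(d-1)(d+2)},
$$

$$
c=\rho\Big(\frac{\sigma_\eta^2}{d}+\frac{\sigma_\xi^2}{|d-\widetilde n|-1}\Big)+\nu d\operatorname{Tr}(HBH^T).
$$

**Proposition 3.1.** *The transfer noise $\zeta=\widehat\theta-\rho H\beta$ satisfies $\mathbb E[\zeta\mid\beta]=0$ and*

$$
\mathbb E[\zeta\zeta^T]=cI+\nu(d-2)HBH^T .
$$

Moment calculations of this kind appear in [3, 4]. The expression in [4, Proposition 6.1] differs slightly from ours at finite $d$, so we give a derivation in Appendix A.1.

Now change units by replacing $\beta$, $X$, $\widehat\theta$ with $B^{-1/2}\beta$, $XB^{1/2}$, $\widehat\theta/\sqrt c$. This applies the same congruence to both error matrices. In the new units,

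$$
\widehat\theta=G\beta+\zeta,\qquad \mathbb E[\beta\beta^T]=I,\qquad \mathbb E[\zeta\beta^T]=0,\qquad \mathbb E[\zeta\zeta^T]=C, \tag{3.1}
$$

where $G=\rho HB^{1/2}/\sqrt c$. Since $\rho\ge1/d$ and $c\ge\nu d\operatorname{Tr}(HBH^T)$,

$$
C=I+\varepsilon GG^T,\qquad \varepsilon=\frac{\nu(d-2)}{\rho^2}\in[0,1],\qquad C\preceq2I. \tag{3.2}
$$

Set

$$
T=\frac{\widetilde HB^{1/2}}{\sqrt c},\qquad \lambda=\frac{n\alpha c}{\sigma_\epsilon^2},\qquad A=\frac{X^TX}{\sigma_\epsilon^2},
$$

$$
P=I+G^TC^{-1}G,\qquad N=(G-T)(G-T)^T+C.
$$

The error of (1.1) is $(A+\lambda T^TT)^{-1}\big(X^T\epsilon/\sigma_\epsilon^2+\lambda T^T(\widehat\theta-T\beta)\big)$, and $N$ is the second moment of $\widehat\theta-T\beta$. Together with the standard LMMSE formula, this gives

$$
\begin{aligned}
M_{\rm TL}&=(A+\lambda T^TT)^{-1}(A+\lambda^2T^TNT)(A+\lambda T^TT)^{-1},\\
M_{\rm LMMSE}&=(A+P)^{-1}.
\end{aligned} \tag{3.3}
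$$

For $C=I$, the LMMSE estimator corresponds to the two-term penalty $\|Gb-\widehat\theta\|^2+\|b\|^2$. The single term $\lambda\|Tb-\widehat\theta\|^2$ reproduces it, up to a constant in $b$, only if $\lambda T=G$ and $\lambda T^TT=I+G^TG$. This forces all singular values of $G$ to be equal. The next lemma gives a much weaker condition under which little is lost.

**Lemma 3.2.** *Suppose that $T$ is invertible and that, for some $z\ge1$,*

$$
N+z^2\,T^{-T}PT^{-1}\preceq(z^2+1)I. \tag{3.4}
$$

*Then, for every $X$ and every $\lambda\in[z^{-2},1]$,*

$$
M_{\rm TL}(X)\preceq\tfrac14(z+z^{-1})^2\,M_{\rm LMMSE}(X).
$$

The proof is in Appendix A.2. The two terms in (3.4) reflect the two roles of the operator. The first requires $T\beta$ to stay close to $\widehat\theta$. The second requires the metric $T^TT$ to be not much weaker than the optimal metric $P$.

## 4. Minimum-Norm Source Models: The Exact Price of the Intuitive Design

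### 4.1. Scaling the True Relation or the Identity Is Not Enough

**Proposition 4.1.** *For all integers $n,k\ge1$, there is an instance with $n$ target samples, $B=\Sigma_x=I$, and $H\succ0$ of condition number $2k$, such that*

$$
\min\big\{\mathcal E_{\rm TL}(sH,\alpha),\ \mathcal E_{\rm TL}(sI,\alpha)\big\}\ge\frac{k}{90}\,\mathcal E_{\rm LMMSE}
\qquad\text{for all }s\neq0,\ \alpha>0.
$$

The proof is in Appendix B.1. Multiples of $H$ either amplify the transfer noise in weak directions or bias the strong ones. Multiples of $I$ cannot fit two strong directions that have different gains.

### 4.2. The Lifted Task Relation

Take a singular value decomposition $\rho HB^{1/2}=U_1\operatorname{diag}(s_i)U_2^T$ and define

$$
\widetilde H_{\rm lift}=U_1\operatorname{diag}\Bigg(\frac{s_i+\sqrt{s_i^2+8c}}{2}\Bigg)U_2^T\,B^{-1/2}. \tag{4.1}
$$

This operator is invertible even when $H$ is singular. It does not depend on $n$, $\Sigma_x$, or $\sigma_\epsilon$.

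**Theorem 4.2.** *In every instance of Section 2, let $\widetilde H=\widetilde H_{\rm lift}$ and $\frac{\sigma_\epsilon^2}{4nc}\le\alpha\le\frac{\sigma_\epsilon^2}{nc}$. Then*

$$
M_{\rm TL}(X)\preceq\frac{25}{16}\,M_{\rm LMMSE}(X)\qquad\text{for every }X.
$$

*In particular, $\mathcal E_{\rm TL}-\sigma_\epsilon^2\le\frac{25}{16}(\mathcal E_{\rm LMMSE}-\sigma_\epsilon^2)$.*

The proof is in Appendix B.2. Because the bound is a matrix inequality for each $X$, it also covers non-Gaussian target inputs and test inputs with a different covariance.

The theorem limits negative transfer as well. Ridge regression is linear in $y$, so the excess error of the lifted design is at most $25/16$ times that of optimally tuned ridge regression. This holds even next to the source interpolation threshold, where the error curves in [4] have a tall peak.

Formula (4.1) also helps to interpret the success of $\widetilde H=I$. For an isotropic prior, $\widetilde H_{\rm lift}$ is close to $\rho H$ in directions where $s_i^2\gg c$. Where $s_i^2\ll c$, it is close to a multiple of the orthogonal polar factor $U_1U_2^T$. That factor is the identity when $H\succ0$, but not when $H$ also contains a rotation. This is consistent with the experiments in [4], where the identity does well for convolutions and much less well for a convolution composed with a DCT.

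### 4.3. No Operator Guarantees a Smaller Factor

**Theorem 4.3.** *For every $K<25/16$, there is an instance with $B=\Sigma_x=I$, $H\succ0$, $n=d-1$, and $\widetilde n=2d$, such that*

$$
\mathcal E_{\rm TL}(\widetilde H,\alpha)\ge K\,\mathcal E_{\rm LMMSE}
\qquad\text{for every invertible }\widetilde H\text{ and every }\alpha>0.
$$

The proof is in Appendices B.3–B.5. Theorems 4.2 and 4.3 together give (1.2).

In the hard instances, the target noise is small and the task relation puts almost all of its energy on a small fraction of the directions. In the limit, the LMMSE error is $3/5$ and the best error of (1.1) is $15/16$. Other instances can have a smaller gap.

## 5. General Pretrained Models: Analysis for Anisotropic Transfer Noise

### 5.1. An Arbitrary Pretraining Algorithm

Let $\widehat\theta\in\mathbb R^p$, $p\ge d$, be any square-integrable vector such that $(\beta,\widehat\theta)$ is independent of $(X,\epsilon)$. For example, it may come from ridge regression or stochastic gradient descent on anisotropic source data. The operator in (1.1) is now a $p\times d$ matrix of full column rank.

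After whitening $\beta$, put $G=\mathbb E[\widehat\theta\beta^T]$ and $\zeta=\widehat\theta-G\beta$, so that (3.1) holds. Assume $C\succ0$, and rescale $\widehat\theta$ so that $I\preceq C\preceq\kappa I$. The formulas (3.3) remain valid. Define

$$
z=1+\sqrt\kappa,\qquad K(\kappa)=\tfrac14(z+z^{-1})^2 .
$$

Thus $K(1)=25/16$ and $K(2)=2$.

**Theorem 5.1.** *There is an operator $T$, depending only on $G$, $C$, and $\kappa$, such that*

$$
M_{\rm TL}(X)\preceq K(\kappa)\,M_{\rm LMMSE}(X)\qquad\text{for every }X\text{ and every }\lambda\in[z^{-2},1].
$$

*For $p=d$, it is an explicit solution of $(T-G)T^T=\frac{z}{z-1}C^{1/2}$.*

The construction and proof are in Appendix C.1. They do not require $C$ and $GG^T$ to commute. The next result, proved in Appendix C.2, shows that the dependence on $\kappa$ is exact.

**Proposition 5.2.** *Let $\kappa\ge1$ and $0<K<K(\kappa)$. Take $p=d=2$, $G=\operatorname{diag}(h,0)$, and $C=\operatorname{diag}(1,\kappa)$. If $h$ is large enough, then no invertible $T$ and $\lambda>0$ satisfy $M_{\rm TL}(X)\preceq K M_{\rm LMMSE}(X)$ for every $X$.*

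### 5.2. Multiple Pretrained Models

Consider $m$ source tasks as in Section 2 that are conditionally independent given $\beta$. Source $j$ has a nonzero relation $H_j$ and noise level $c_j$. Let

$$
r=\min_j\frac{\operatorname{Tr}(H_jBH_j^T)}{\|H_jBH_j^T\|}\ge1 .
$$

**Corollary 5.3.** *There are operators $\widetilde H_1,\dots,\widetilde H_m$ such that the minimizer of*

$$
\|y-Xb\|^2+\sum_{j=1}^m\frac{\sigma_\epsilon^2}{c_j}\|\widetilde H_jb-\widehat\theta_j\|^2
$$

*has, for every $X$, an error matrix at most $K(1+1/r)\le2$ times that of the LMMSE estimator based on $y$ and all $m$ models. If all the sources are underparameterized, the factor is $25/16$.*

The proof is in Appendix C.3. The factor does not depend on $m$, and it tends to $25/16$ as $r$ grows.

## 6. Conclusions

A single distance penalty to a minimum-norm source model can always come within a factor $25/16$ of the best linear use of that model, and this constant is exact. Larger losses are caused by the choice of operator or weight. They are removed by keeping the singular vectors of the task relation and lifting its weak singular values to the level of the transfer noise.

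Two questions remain open. For $\kappa>1$, we proved that $K(\kappa)$ is optimal only for guarantees that hold for every $X$, and tuning to a known input distribution may give a smaller constant. It would also be useful to know how much of the guarantee survives when the task relation must be estimated.

## Appendix A. Proofs for Section 3

### A.1. Proof of Proposition 3.1

Let $\Pi=Z^+Z$, so that

$$
\zeta=(\Pi-\rho I)H\beta+\Pi\eta+Z^+\xi .
$$

Rotation invariance and the mean of the inverse Wishart distribution give

$$
\mathbb E\,\Pi=\rho I,\qquad \mathbb E\big[Z^+(Z^+)^T\big]=\frac{\rho}{|d-\widetilde n|-1}I.
$$

The three terms of $\zeta$ are therefore centered given $\beta$, and they are uncorrelated. The last two contribute the first summand of $c$.

The first term vanishes if $d<\widetilde n$. If $d>\widetilde n$, then $\Pi$ is a uniformly random projection of rank $\widetilde n$. For a unit vector $a$,

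$$
\Pi a=qa+\sqrt{q(1-q)}\,w,
$$

where $q\sim\mathrm{Beta}\big(\frac{\widetilde n}2,\frac{d-\widetilde n}2\big)$ and $w$ is an independent uniform unit vector in $a^\perp$. We have $\operatorname{Var}q=\frac{2\rho(1-\rho)}{d+2}$ and $\mathbb E[q(1-q)]=\frac{d\rho(1-\rho)}{d+2}$. Hence, by homogeneity, every $a\in\mathbb R^d$ satisfies

$$
\mathbb E\big[(\Pi-\rho I)aa^T(\Pi-\rho I)\big]=\nu\big(d\|a\|^2I+(d-2)aa^T\big).
$$

Take $a=H\beta$ and average over $\beta$. ∎

### A.2. Proof of Lemma 3.2

Put

$$
S=A+\lambda T^TT,\qquad K=\frac{(z^2+1)^2}{4z^2},\qquad q=\frac{2z^2\lambda}{z^2+1}.
$$

Expanding $\big(S-q(A+P)\big)(A+P)^{-1}\big(S-q(A+P)\big)\succeq0$ gives

$$
S(A+P)^{-1}S\succeq2qS-q^2(A+P)
=q(2-q)A+\frac{\lambda^2}{K}\big((z^2+1)T^TT-z^2P\big).
$$

For $\lambda\in[z^{-2},1]$ we have $|q-1|\le\frac{z^2-1}{z^2+1}$, and so $q(2-q)\ge1/K$. By (3.4), $(z^2+1)T^TT-z^2P\succeq T^TNT$. Therefore

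$$
K\,S(A+P)^{-1}S\succeq A+\lambda^2T^TNT .
$$

Multiply by $S^{-1}$ on both sides and use (3.3). ∎

## Appendix B. Proofs for Section 4

The lower bounds use instances with

$$
B=\Sigma_x=I,\qquad \widetilde n=2d,\qquad \sigma_\eta^2=d/2,\qquad \sigma_\xi^2=(d-1)/2 .
$$

Then $c=1$, $C=I$, $G=H$, and $T=\widetilde H$. Dropping the contribution of the target noise from (3.3) gives

$$
\mathcal E_{\rm TL}\ge\mathbb E\operatorname{Tr}\big(F\,T^{-1}NT^{-T}F^T\big),\qquad
F=(X^TX+W)^{-1}W,\qquad W=n\alpha T^TT. \tag{B.1}
$$

### B.1. Proof of Proposition 4.1

Let $d=2n(2k+1)$ and $\sigma_\epsilon^2=1/2$. Let $H$ be diagonal with three blocks: $2n$ entries $k^{-1/2}$, then $2nk$ entries $k^{1/2}$, then $2nk$ entries $2k^{1/2}$. Then

$$
\mathcal E_{\rm LMMSE}\le\tfrac12+\operatorname{Tr}P^{-1}\le\tfrac12+2n+2n+\tfrac n2\le5n .
$$

For $T=\operatorname{diag}(t_i)$, the matrix $T^{-1}NT^{-T}$ is diagonal with entries $v_i=(H_{ii}/t_i-1)^2+t_i^{-2}$. So $\mathcal E_{\rm TL}\ge\mathbb E\sum_iv_iF_{ii}^2$.

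Since $W$ is diagonal, $0\le F_{ii}\le1$. Also,

$$
\sum_i(1-F_{ii})=\operatorname{Tr}\big((X^TX+W)^{-1}X^TX\big)\le n .
$$

On a block of size $m\ge2n$, the entries $F_{ii}$ therefore sum to at least $m/2$. If $v_i\ge v$ on that block, Cauchy–Schwarz gives $\mathcal E_{\rm TL}\ge vm/4$.

Suppose $T=sH$. If $|1/s-1|\ge1/2$, the second block has $v_i\ge1/4$. Otherwise $1/s>1/2$, and the first block has $v_i\ge k/4$. In both cases $\mathcal E_{\rm TL}\ge nk/8$.

Suppose $T=sI$. Since $\max\{|x-1|,|2x-1|\}\ge1/3$ for every real $x$, one of the last two blocks has $v_i\ge1/9$. Thus $\mathcal E_{\rm TL}\ge nk/18$. ∎

### B.2. Proof of Theorem 4.2

We verify (3.4) with $z=2$. In normalized units, $G=U_1\operatorname{diag}(h_i)U_2^T$ and $T=U_1\operatorname{diag}(t_i)U_2^T$, where $t_i(t_i-h_i)=2$. By (3.2),

$$
C=U_1\operatorname{diag}(\tau_i)U_1^T,\qquad 1\le\tau_i\le\min\{2,\,1+h_i^2\}.
$$

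Dropping the index, (3.4) becomes

$$
(t-h)^2+\tau+\frac{4(1+h^2/\tau)}{t^2}\le5 .
$$

Put $x=h/t\in[0,1)$. Then $(t-h)^2=4/t^2=2(1-x)$, so the inequality is equivalent to

$$
\tau+4x^2/\tau\le1+4x. \tag{B.2}
$$

If $x\le1/2$, then $\tau-1\le h^2=2x^2/(1-x)\le4x^2$. The left side of (B.2) is then at most $1+8x^2\le1+4x$.

If $x>1/2$, the left side is convex in $\tau$, so it suffices to check $\tau=1$ and $\tau=2$. These cases read $x^2\le x$ and $2(1-x)^2\le1$, and both hold.

The stated range of $\alpha$ is $\lambda\in[1/4,1]$, so Lemma 3.2 applies. ∎

### B.3. A Lower Bound That Is Uniform over Penalty Matrices

**Lemma B.1.** *For every $L\ge1$ there is a sequence $\varepsilon_d\to0$ with the following property. Let $X$ be a $(d-1)\times d$ standard Gaussian matrix. Let $W=\sum_iw_ie_ie_i^T\succ0$ be deterministic, with orthonormal $e_i$, and let $F=(X^TX+W)^{-1}W$. If $\mathbb E\|F\|_F^2\le L$, then there is a nonempty index set $\mathcal I$ such that every deterministic $V\succeq0$ satisfies*

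$$
\mathbb E\operatorname{Tr}(FVF^T)\ge(1-\varepsilon_d)\,
\frac{d\sum_{i\in\mathcal I}w_i^2\,e_i^TVe_i}{\big(\sum_{i\in\mathcal I}w_i\big)^2}.
$$

*Proof.* It suffices to consider large $d$. By rotation invariance, we may take $e_i$ to be the coordinate vectors. Let $u$ be a unit null vector of $X$ with a random sign, so that $u$ is uniform on the sphere. Define

$$
S=(X^TX+W)^{-1},\qquad f=F^Tu=WSu,
$$

$$
\Gamma(W)=\mathbb E[Suu^T],\qquad \Omega=\mathbb E[fu^T]=W\Gamma(W).
$$

*Step 1: projection onto the null direction.* Invariance under sign changes of the columns of $X$ shows that $\Gamma(W)$ is diagonal. Write $\Omega=\operatorname{diag}(\omega_i)$. Since $Fu=u$, we have $\sum_i\omega_i=\mathbb E[u^TFu]=1$.

Since $\mathbb E[uu^T]=I/d$,

$$
\mathbb E[ff^T]-d\,\Omega^2=\mathbb E\big[(f-d\,\Omega u)(f-d\,\Omega u)^T\big]\succeq0 .
$$

Using $\operatorname{Tr}(FVF^T)\ge f^TVf$, and then taking $V=I$, we obtain

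$$
\mathbb E\operatorname{Tr}(FVF^T)\ge d\sum_i\omega_i^2V_{ii},\qquad \sum_i\omega_i^2\le\frac Ld. \tag{B.3}
$$

It remains to show that $\omega_i$ is nearly proportional to $w_i$ on a set carrying almost all of the mass.

*Step 2: an exact identity.* For every orthogonal $O$, we have $\Gamma(O^TWO)=O^T\Gamma(W)O$. Fix $i\ne j$, take $O=\exp(t\Theta)$ with $\Theta=e_ie_j^T-e_je_i^T$, and differentiate at $t=0$. This is justified because $\|S\|\le\|W^{-1}\|$. The result is

$$
\mathbb E\big[S(\Theta W-W\Theta)Suu^T\big]=\Gamma(W)\Theta-\Theta\Gamma(W).
$$

Here $\Theta W-W\Theta=(w_j-w_i)(e_ie_j^T+e_je_i^T)$, so the $(i,j)$ entry reads

$$
(w_j-w_i)\,\mathbb E\big[\big(S_{ii}(Su)_j+S_{ij}(Su)_i\big)u_j\big]=\frac{\omega_i}{w_i}-\frac{\omega_j}{w_j}.
$$

Multiplying by $w_iw_j$ and rearranging gives

$$
w_j(\omega_i-r_{ij})=w_i(\omega_j-r_{ij}),\qquad
r_{ij}:=\mathbb E\big[(F_{ii}f_j+F_{ij}f_i)u_j\big]. \tag{B.4}
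$$

This identity is trivially true for $i=j$ as well. By Cauchy–Schwarz and $\|f\|\le\|F\|_F$,

$$
\sum_{i,j}|r_{ij}|\le(\sqrt d+1)\,\mathbb E\|F\|_F^2\le2L\sqrt d. \tag{B.5}
$$

*Step 3: choice of the indices.* Let $\mathcal J=\{j:\omega_j\ge1/(2d)\}$. Then

$$
\tfrac12\le\sum_{j\in\mathcal J}\omega_j\le\sqrt{|\mathcal J|L/d},
$$

so $|\mathcal J|\ge d/(4L)$. By (B.5), some $j\in\mathcal J$ satisfies $\sum_i|r_{ij}|\le8L^2d^{-1/2}$. Fix this $j$ and set

$$
\mathcal I=\big\{i:\ |r_{ij}|\le d^{-5/4},\ \ \omega_i\ge d^{-9/8}\big\}.
$$

At most $8L^2d^{3/4}$ indices violate the first condition. By (B.3), their values $|\omega_i|$ sum to at most $\sqrt{8L^3}\,d^{-1/8}$. The remaining excluded indices contribute at most $d^{-1/8}$ to $\sum_i\omega_i$. Hence

$$
\sum_{i\in\mathcal I}\omega_i\ge1-\big(1+\sqrt{8L^3}\big)d^{-1/8}.
$$

For $i\in\mathcal I$, (B.4) gives

$$
\frac{\omega_i}{w_i}=\frac{\omega_j}{w_j}\cdot\frac{1-r_{ij}/\omega_j}{1-r_{ij}/\omega_i}
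=\frac{\omega_j}{w_j}\big(1+O(d^{-1/8})\big),
$$

with an absolute implied constant. The last two displays yield

$$
\omega_i\ge\big(1-O_L(d^{-1/8})\big)\frac{w_i}{\sum_{l\in\mathcal I}w_l}\qquad(i\in\mathcal I).
$$

Substituting this into (B.3) proves the lemma. ∎

### B.4. A Deterministic Inequality

**Lemma B.2.** *Let $G_0\in\mathbb R^{d\times d}$ have rank $\delta d$ and $\|G_0\|_F^2=2d/3$. Then every $T_0\in\mathbb R^{d\times d}$ satisfies*

$$
d\Big(\|T_0^T(G_0-T_0)\|_F^2+\|T_0\|_F^2\Big)\ge\frac{15}{16}\cdot\frac{\|T_0\|_F^4}{(1+2\sqrt\delta)^2}.
$$

*Proof.* Let $t_1\ge\dots\ge t_d$ be the singular values of $T_0$. Put

$$
s_1=\frac1d\sum_{i\le\delta d}t_i^2,\qquad s_0=\frac1d\sum_{i>\delta d}t_i^2,\qquad s=s_0+s_1,
$$

$$
\Delta=T_0^TT_0-T_0^TG_0,\qquad D=\frac1d\|\Delta\|_F^2 .
$$

The matrix $T_0^TG_0$ has rank at most $\delta d$. The Eckart–Young theorem and Cauchy–Schwarz therefore give

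$$
D\ge\frac1d\sum_{i>\delta d}t_i^4\ge s_0^2 .
$$

Let $Q$ project onto the first $\delta d$ right singular vectors of $T_0$. Then

$$
s_1=\frac1d\operatorname{Tr}(QT_0^TG_0)+\frac1d\operatorname{Tr}(Q\Delta)
\le\sqrt{\frac{2s_1}3}+\sqrt{\delta D}
\le\frac{s_1}2+\frac13+\sqrt{\delta D}.
$$

Combining the two bounds gives $s\le\frac23+(1+2\sqrt\delta)\sqrt D$. Consequently,

$$
(1+2\sqrt\delta)^2(D+s)\ge\big(s-\tfrac23\big)_+^2+s\ge\tfrac{15}{16}s^2 .
$$

The last inequality is immediate for $s\le2/3$. For $s>2/3$, it follows from the identity

$$
\big(s-\tfrac23\big)^2+s-\tfrac{15}{16}s^2=\tfrac1{16}\big(s-\tfrac83\big)^2 .
$$

Multiplying by $d^2$ proves the claim. ∎

### B.5. Proof of Theorem 4.3

Fix an integer $k\ge2$, and put $\delta=1/k$ and $h^2=2k/3$. For $d$ divisible by $k$, let $\Pi$ be an orthogonal projection of rank $\delta d$. Set

$$
G_0=h\Pi,\qquad H=G_0+\delta I,\qquad n=d-1 .
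$$

*The LMMSE error.* Let $u$ be the unit null vector of $X$. For fixed $d$, dominated convergence gives

$$
\lim_{\sigma_\epsilon\to0}\mathcal E_{\rm LMMSE}=\mathbb E\frac1{u^TPu}\le\mathbb E\frac1{1+h^2u^T\Pi u}.
$$

As $d\to\infty$, $u^T\Pi u\to\delta$ in probability, and $h^2\delta=2/3$. We can therefore choose $\sigma_\epsilon=\sigma_\epsilon(d)>0$ such that

$$
\limsup_{d\to\infty}\mathcal E_{\rm LMMSE}\le\frac35. \tag{B.6}
$$

*The error of the intuitive design.* Fix any invertible $T$ and any $\alpha>0$. With $F$ as in (B.1), define

$$
N_0=(G_0-T)(G_0-T)^T+I,\qquad V=T^{-1}N_0T^{-T},\qquad \mathcal R=\mathbb E\operatorname{Tr}(FVF^T).
$$

For every vector $x$, the triangle inequality and $N\succeq I$ give

$$
\sqrt{x^TN_0x}\le\sqrt{x^TNx}+\delta\|x\|\le(1+\delta)\sqrt{x^TNx}.
$$

Hence $\mathcal E_{\rm TL}\ge(1+\delta)^{-2}\mathcal R$ by (B.1). Also,

$$
\|T^Tx\|\le\|(G_0-T)^Tx\|+h\|x\|\le\sqrt{1+h^2}\,\sqrt{x^TN_0x},
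$$

which says that $V\succeq(1+h^2)^{-1}I$.

Suppose $\mathcal R\le1$. Then $\mathbb E\|F\|_F^2\le1+h^2$, so Lemma B.1 applies with $L=1+h^2$. Write a singular value decomposition $T=\sum_it_ia_ie_i^T$, so that $w_i=n\alpha t_i^2$. For the set $\mathcal I$ from the lemma, put $T_0=\sum_{i\in\mathcal I}t_ia_ie_i^T$. Then $\sum_{i\in\mathcal I}t_i^2=\|T_0\|_F^2$ and

$$
\sum_{i\in\mathcal I}t_i^4\,e_i^TVe_i
=\sum_{i\in\mathcal I}t_i^2\big(\|G_0^Ta_i-t_ie_i\|^2+1\big)
=\|T_0^T(G_0-T_0)\|_F^2+\|T_0\|_F^2 .
$$

The factor $n\alpha$ cancels in Lemma B.1. Lemma B.2 now gives

$$
\mathcal R\ge\frac{15}{16}\cdot\frac{1-\varepsilon_d}{(1+2\sqrt\delta)^2}.
$$

This bound also holds when $\mathcal R>1$, and $\varepsilon_d$ does not depend on $(T,\alpha)$. Together with (B.6),

$$
\liminf_{d\to\infty}\ \inf_{\widetilde H,\alpha}\frac{\mathcal E_{\rm TL}}{\mathcal E_{\rm LMMSE}}
\ge\frac{25}{16}\cdot\frac1{(1+\delta)^2(1+2\sqrt\delta)^2}.
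$$

Choose $k$ large, and then $d$ large. ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

*Reduction to $p=d$.* Choose $U\in\mathbb R^{p\times d}$ with orthonormal columns such that $C^{-1}G=UJ$ for some $J$. The vector $U^T\widehat\theta$ satisfies (3.1) with $C_U=U^TCU$ and $G_U=U^TG=C_UJ$. We have $I\preceq C_U\preceq\kappa I$ and

$$
G_U^TC_U^{-1}G_U=J^TC_UJ=G^TC^{-1}G .
$$

Thus $M_{\rm LMMSE}$ is unchanged. Moreover, $\|UTb-\widehat\theta\|^2-\|Tb-U^T\widehat\theta\|^2$ does not depend on $b$. An operator $T$ for the reduced problem therefore gives the operator $UT$ for the original one.

*Construction.* Let $p=d$, and put

$$
R=C^{1/2},\qquad a=\frac z{z-1},\qquad \Lambda=(aR)^{1/2}.
$$

The spectrum of $R$ lies in $[1,z-1]$, and $a\le2\le z$. Take a singular value decomposition $\Lambda^{-1}G=U_1\operatorname{diag}(g_i)U_2^T$ and define

$$
T=\Lambda U_1\operatorname{diag}\Bigg(\frac{g_i+\sqrt{g_i^2+4}}2\Bigg)U_2^T .
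$$

Then $(T-G)T^T=aR$ and $TT^T\succeq aR$. We verify (3.4) for this $T$.

*The slack in (3.4).* Let $Y=(TT^T)^{-1}$ and $D=R^{-1}-aY$. Then $0\preceq D\preceq R^{-1}$. Since $T-G=aRT^{-T}$ and $GT^{-1}=I-aRY=RD$,

$$
N=a^2RYR+R^2,\qquad T^{-T}PT^{-1}=Y+D^2 .
$$

Substituting $Y=(R^{-1}-D)/a$ gives

$$
\Delta:=(z^2+1)I-N-z^2T^{-T}PT^{-1}=\phi(R)+aRDR+z(z-1)D-z^2D^2,
$$

where

$$
\phi(x)=z^2+1-ax-x^2-\frac{z(z-1)}x .
$$

We must show that $\Delta\succeq0$.

*Reduction to a $2\times2$ matrix.* Let $\ell=z^2+z-a\ge z^2$. Direct expansion gives

$$
\Delta=a(R-I)D(R-I)+\ell(D-DRD)+\begin{bmatrix}I&D\end{bmatrix}\Phi(R)\begin{bmatrix}I\\D\end{bmatrix},
$$

where

$$
\Phi(x)=\begin{bmatrix}\phi(x)&ax-z\\ax-z&\ell x-z^2\end{bmatrix}.
$$

The first two terms are positive semidefinite because $0\preceq D\preceq R^{-1}$. After diagonalizing $R$, it remains to show that $\Phi(x)\succeq0$ for $x\in[1,z-1]$.

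At the endpoints,

$$
\Phi(1)=(z-a)\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\succeq0,\qquad
\Phi(z-1)=\begin{bmatrix}0&0\\0&\ell(z-1)-z^2\end{bmatrix}\succeq0 .
$$

The function $\phi$ is concave and the other entries are affine. So $v^T\Phi(x)v$ is concave in $x$ for every $v\in\mathbb R^2$, and hence nonnegative on the whole interval. This proves (3.4), and Lemma 3.2 completes the proof. ∎

### C.2. Proof of Proposition 5.2

Suppose that $(T,\lambda)$ satisfies the guarantee with constant $K$, and that $h>2\sqrt K$. Put $Q=T^{-T}PT^{-1}$.

*The guarantee implies an inequality like (3.4).* Fix a unit vector $u$. Let $X$ have a single nonzero row, orthogonal to $u$, whose length tends to infinity. For every $W\succ0$, we then have $(A+W)^{-1}\to uu^T/(u^TWu)$. Drop the middle summand $A$ from $M_{\rm TL}$ in (3.3) and pass to the limit. With $x=Tu/\|Tu\|$, this gives

$$
(x^TNx)(x^TQx)\le K\qquad\text{for every unit vector }x\in\mathbb R^2 .
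$$

The pairs $(x^TNx,\,x^TQx)$ trace an ellipse, possibly degenerate, in the open positive quadrant. The product of the coordinates increases in each coordinate, so its maximum over the convex hull is attained at a point $(n_0,q_0)$ of the ellipse itself. In particular, $n_0q_0\le K$.

First-order optimality at this point gives $N/n_0+Q/q_0\preceq2I$. With $s=\sqrt{n_0/q_0}$, we obtain

$$
N/s+sQ\preceq2\sqrt K\,I. \tag{C.1}
$$

*The second diagonal entry.* We have $N_{22}=\kappa+\|T^Te_2\|^2$ and $Q_{22}\ge\|T^{-1}e_2\|^2\ge\|T^Te_2\|^{-2}$. Thus (C.1) gives

$$
2\sqrt K\ge2+\kappa/s. \tag{C.2}
$$

*The first diagonal entry.* By (C.1), $\|N\|\|Q\|\le4K$. Therefore

$$
\big\|hP^{1/2}T^{-1}e_1-P^{1/2}e_1\big\|=\big\|P^{1/2}T^{-1}(G-T)e_1\big\|\le2\sqrt K .
$$

Since $\|P^{1/2}e_1\|\ge h$, it follows that $\sqrt{Q_{11}}\ge\mu:=1-2\sqrt K/h$. Also $N_{11}\ge1$, so

$$
2\sqrt K\ge\mu^2(s+1/s). \tag{C.3}
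$$

If $s\le z$, then (C.2) gives $2\sqrt K\ge2+(z-1)^2/z=z+1/z$. If $s\ge z$, then (C.3) gives $2\sqrt K\ge\mu^2(z+1/z)$. In both cases $K\ge\mu^4K(\kappa)$. Since $\mu\to1$ as $h\to\infty$, this contradicts $K<K(\kappa)$ for large $h$. ∎

### C.3. Proof of Corollary 5.3

Stack the vectors $\widehat\theta_j/\sqrt{c_j}$. Their transfer noises are centered and independent given $\beta$, so $C$ is block diagonal. By Proposition 3.1, block $j$ equals

$$
I+\frac{\nu_j(d-2)}{c_j}H_jBH_j^T .
$$

Since $c_j\ge\nu_jd\operatorname{Tr}(H_jBH_j^T)$, this block lies between $I$ and $(1+1/r)I$. It equals $I$ for an underparameterized source.

Apply Theorem 5.1 with $\lambda=1$, split $T$ into $d\times d$ blocks $T_j$, and take $\widetilde H_j=\sqrt{c_j}\,T_jB^{-1/2}$. ∎
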